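# Compositional Planning in a Polynomial Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of iterations taken by value iteration grows linearly with the horizon $H=1/(1-\gamma)$. In deterministic problems, composing macro-operators reduces this dependence to $\log H$. We prove that composing option models achieves the same reduction in *every* Markov decision process. We give a generalised Bellman equation that reaches accuracy $\varepsilon$ on any MDP with $n$ states after $O(n^6\log(2H/\varepsilon))$ iterations. It uses quasi-polynomially many option models, each of which can terminate in only $O(\log n)$ states. Their outcomes are fixed in advance, without looking at the transitions or the rewards, so no subgoals or bottlenecks need to be supplied. We also prove that the logarithm is necessary. A planner whose models each involve fewer than $\frac12\log_2 n$ states needs $H^{\Omega(1/\log n)}$ iterations, however many models it stores.

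## 1 Introduction

A macro-operator replaces a long sequence of actions by a single jump (Korf, 1985). When actions are deterministic, a jump is described by its endpoints, its duration and its reward. A planner can keep the best jump between each pair of states and double the duration at every iteration. A horizon of $H$ steps is then covered in about $\log H$ iterations (Papadimitriou & Tsitsiklis, 1987).

In a Markov decision process (MDP), the corresponding object is an *option model* (Sutton et al., 1999), and a jump ends in a distribution over states. Silver and Ciosek (2012) proposed to plan by composing option models recursively. They proved convergence, and observed large savings on two families of problems with hand-chosen subgoals. Their analysis does not bound the number of iterations.

The obstacle to a general bound is that outcome distributions have $n$ coordinates. Jumps with different outcomes cannot be compared until the values of their endpoints are known. Constructions that prepare for all possible values may therefore need a number of macros that is exponential in the number of exit states (Hauskrecht et al., 1998; Parr, 1998). Even choosing point-to-point options to minimise planning time is NP-hard (Jinnai et al., 2019).

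We show that outcomes with $O(\log n)$ coordinates always suffice. Our algorithm follows the compositional scheme of Silver and Ciosek, but specifies each subgoal by an outcome distribution instead of a value function. One set of outcomes serves all MDPs of a given size and discount, and the algorithm converges in a number of iterations polynomial in $n$ and $\log H$. We also prove a matching lower bound on the number of coordinates.

Earlier work has treated long horizons in three ways. First, policy iteration is strongly polynomial for a fixed discount (Ye, 2011), but exponential in general (Fearnley, 2010; Zhong & Ye, 2026). Second, Bellman backups can be placed inside an adaptive search over values. This gives subexponentially many backups for Markov chains (Chatterjee et al., 2025). For general max-norm contractions it gives polynomially many queries (Chen et al., 2024), or quasi-polynomial time (Soleymani & Farina, 2026). Third, linear programming solves MDPs in polynomial time, and by a recent result of OpenAI in strongly polynomial time (see arXiv:2612.15390).

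Our algorithm does quasi-polynomial work, so it is slower than linear programming. What it establishes is that dynamic programming alone can overcome the horizon. Like value iteration, it is a fixed recursion in which rewards are only added, scaled by nonnegative constants, and maximised. We know of no earlier recursion of this kind, valid for all MDPs, whose size is subexponential in $n$ when $H$ is exponential in $n$.

The proofs borrow several ideas. Summing the loops at a state is the basic step of state elimination (Grassmann et al., 1985). Nested sets of states that a walk leaves quickly are used in Laplacian solvers (Kyng et al., 2016), and we construct them by the colouring argument of Kreutzer et al. (2017). Our stacks resemble those of Nivasch's (2004) cycle detector. Randomising termination to obtain a prescribed outcome is a form of Skorokhod embedding (Rost, 1971). The lower bound uses McShane's (1934) extension formula.

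## 2 Background

An MDP has states $\mathcal S=\{1,\dots,n\}$ with $n\ge2$, a finite action set $\mathcal A$, rewards $R^a_s\in[0,1]$, and a discount $0<\gamma<1$. The row vector $P^a_s$ contains the *discounted* transition probabilities of action $a$ in state $s$. It sums to $\gamma$, and we say that the process *exits* with the remaining probability. We write $H=1/(1-\gamma)$, and $e_s$ for the unit row vector at $s$.

The optimal value function satisfies $0\le V^*\le H$ and
$$V^*(s)=\max_a\,\big(R^a_s+P^a_sV^*\big).\tag{1}$$
If $V$ is within $\varepsilon$ of $V^*$ in every state, a greedy policy for $V$ loses at most $2H\varepsilon$ (Singh & Yee, 1994). It is therefore enough to approximate $V^*$.

An option consists of a policy and a termination condition. Its model gives, for each start state, a row $[u\mid\alpha]$. Here $u$ is the expected reward and $\alpha$ is the *outcome*, the discounted distribution of the terminal state.

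## 3 Sparse Models

### 3.1 Sound Models

A row $[u\mid\alpha]$ is *sound* at $s$ if
$$V^*(s)\ge u+\alpha V^*.\tag{2}$$
Every row of an option model is sound. So is the pessimistic row $[-H\mid\alpha]$, for any nonnegative $\alpha$ of mass at most one. A sound row with outcome $0$ is a lower bound on $V^*(s)$.

### 3.2 Outcome Sets

An option may return to a small group of states with probability very close to one. What must then be represented accurately is the small probability of *not* returning. We therefore discretise these probabilities on a geometric grid,
$$\Gamma=\{(1+\delta)^{-m}:m=0,1,\dots\}\cap[1-\gamma,1].$$
Let $Z=(z_1,\dots,z_d)$ be a sequence of distinct states, and let $\alpha\ge0$ be supported on $Z$. The *leaks* of $\alpha$ are
$$L_i=1-\sum_{l\ge i}\alpha(z_l),\qquad i=1,\dots,d.$$
We call $\alpha$ *aligned* with $Z$ if all its leaks belong to $\Gamma$.

The *outcome set* $\mathcal O$ consists of the unit vectors and all vectors aligned with some sequence of at most $k$ states. The empty sequence contributes $0$. Since $Z$ and the leaks determine $\alpha$,
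$$|\mathcal O|\le n+(k+1)(n|\Gamma|)^k.\tag{3}$$
The planner stores one reward $U(s,\alpha)$ for each $s\in\mathcal S$ and $\alpha\in\mathcal O$.

## 4 Model Equations

### 4.1 Action-Option Composition

We first follow a primitive action by a stored model at each of its successors. Fix $s$ and $a$, and put $p_j=P^a_{sj}$ and $c_j=(p_1+\dots+p_j)/\gamma$, so that $c_n=1$. Successors are added one at a time. The quantity $W_j(\alpha)$ is the best reward found for the first $j$ successors when their combined outcome is $c_j\alpha$.

Set $W_0\equiv0$, and set $W_j=W_{j-1}$ if $p_j=0$. Otherwise, for $\alpha\in\mathcal O$, let
$$W_j(\alpha)=\max\Big\{W_{j-1}(\alpha')+p_jU(j,\alpha'')+\sum_{i=1}^d\lambda_iU(z_i,\nu_i)\Big\}\tag{4}$$
subject to
$$c_j\alpha=c_{j-1}\alpha'+p_j\alpha''+\sum_{i=1}^d\lambda_i(\nu_i-e_{z_i}).\tag{5}$$
The maximum is over $d\le k$, states $z_i$, outcomes $\alpha',\alpha'',\nu_i\in\mathcal O$, and weights $\lambda_i\ge0$. We require the vectors $\nu_i-e_{z_i}$ to be linearly independent, so that the other choices determine the weights. An empty maximum is $-\infty$.

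The final sum adjusts the termination condition. Probability mass $\lambda_i$ that would have stopped at $z_i$ continues with another stored model. This lets a composition land exactly in $\mathcal O$, so no outcome is ever approximated.

### 4.2 Repeated Composition

A model with outcome $(1-q)e_s+q\alpha$ can be restarted whenever it returns to $s$. This divides its reward by $q$ and changes its outcome to $\alpha$. The complete backup is
$$(\mathcal TU)(s,\alpha)=\max\Big\{U(s,\alpha),\ \max_{a,q}\frac{R^a_s+W_n^{s,a}\big((1-q)e_s+q\alpha\big)}{q}\Big\},\tag{6}$$
where $q$ ranges over the elements of $\Gamma$ for which $(1-q)e_s+q\alpha\in\mathcal O$.

## 5 Sparse Option Model Iteration

The algorithm starts from $U_0(s,e_s)=0$, with $U_0(s,\alpha)=-H$ for all other outcomes. It computes $U_{t+1}=\mathcal TU_t$ and returns $U_T(\cdot,0)$. For accuracy $0<\varepsilon\le1$, its parameters are
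$$k=1+\lfloor\log_{4/3}n\rfloor,\qquad \kappa=\frac1{16n4^k},\qquad T=\Big\lceil\frac1\kappa\ln\frac{4H^2}{\varepsilon}\Big\rceil,\qquad\delta=\frac{\kappa}{8nT}.\tag{7}$$

The algorithm is given no hierarchy, but its speed comes from one. We rank the states of an optimal policy's Markov chain into $k$ levels. We then erase every loop that returns to a state through lower-ranked states only. What remains of a trajectory has length polynomial in $n$, with an exponential tail, whatever the horizon. Equation 6 restores the erased loops in one step. To recognise these loops it is enough to remember one state of each rank, which is why $k$ terminal states suffice.

## 6 Theoretical Results

The proofs are in the supplementary material.

**Theorem 1.** *For every MDP with $n$ states and discount $\gamma$, sparse option model iteration satisfies*
$$V^*(s)-\varepsilon\le U_T(s,0)\le V^*(s)\qquad\text{for all }s.$$
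*It uses $T=O(n^6\log(2H/\varepsilon))$ iterations and stores $(n\log(2H/\varepsilon))^{O(\log n)}$ models. It performs $|\mathcal A|\,(n\log(2H/\varepsilon))^{O(\log^2n)}$ arithmetic operations.*

The coefficients in Equations 4–6 do not depend on the rewards. For fixed transitions, the algorithm is therefore a single circuit that maps *every* reward function in $[0,1]$ to its optimal values, up to $\varepsilon$. Its gates are maxima, sums and multiplications by nonnegative constants. Its depth is polynomial and its size is quasi-polynomial, even when $H$ and $1/\varepsilon$ are exponential in $n$.

We next ask whether simpler models would do. By Equation 2, a model is a linear inequality in the unknown value function $V$. A *planner of width $w$* maintains a collection of such inequalities, each mentioning at most $w$ states. It starts from consequences of $0\le V\le H$. In one iteration it may add any number of inequalities. Each must be implied by $0\le V\le H$, the inequalities of earlier iterations, and one primitive inequality $V(s)\ge R^a_s+P^a_sV$.

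This definition permits arbitrary composition, mixing and repetition of stored models. Value iteration has width 1, tables of point-to-point models have width 2, and our algorithm has width $k+1$. Planners that store dense models are not covered.

**Theorem 2.** *Let $D\ge1$ be an integer and let $M\ge2D$. There is an MDP with $n=2^D$ states, $H=M^{D+1}$ and $V^*\equiv H$ with the following property. Every planner of width $w<\frac12\log_2n$ needs at least $\frac18H^{1/(1+\log_2n)}$ iterations before its inequalities imply $V(s)\ge H/2$ for any state $s$.*

Together, the theorems show that the least width permitting $\mathrm{poly}(n,\log H)$ iterations on all MDPs is $\Theta(\log n)$.

## 7 Conclusion

Composing option models reduces the dependence of planning on the horizon from linear to logarithmic in every MDP, as macro-operators do in deterministic problems. Stochastic transitions raise the number of terminal states that a model needs from one to $\Theta(\log n)$. The algorithm is not practical as stated, and it improves on value iteration only when the horizon is much larger than the number of states. We have not determined whether polynomially many models, perhaps chosen adaptively, can give the same guarantee.

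# Supplementary Material

## A Soundness

We show by induction that
$$U_t(s,\alpha)\le(e_s-\alpha)V^*.\tag{8}$$
This holds at $t=0$ because $0\le V^*\le H$. Assume it at time $t$, and put $\mu_j=\sum_{i\le j}p_ie_i$. Induction on $j$ in Equations 4 and 5 gives $W_j(\alpha)\le(\mu_j-c_j\alpha)V^*$. For $\alpha'=(1-q)e_s+q\alpha$, Equation 1 then gives
$$R^a_s+W_n(\alpha')\le R^a_s+P^a_sV^*-\alpha'V^*\le(e_s-\alpha')V^*=q(e_s-\alpha)V^*.$$
This proves Equation 8 at time $t+1$, and with it the upper bound in Theorem 1.

## B Ranks and Erased Walks

In Sections B–E we fix a deterministic optimal policy, with discounted transition matrix $P$ and rewards $R$. *The chain* moves from $x$ to $y$ with probability $P_{xy}$ and exits with probability $1-\gamma$. A *walk* is a sequence $\omega=(x_0,\dots,x_m)$ with $m\ge0$. Its weight is $w(\omega)=\prod_{i<m}P_{x_ix_{i+1}}$.

**Lemma 1.** *There are ranks $\rho:\mathcal S\to\{0,\dots,k-1\}$ with the following property. Run the chain from any $x$ until it exits or reaches a state $y\ne x$ with $\rho(y)\ge\rho(x)$. Then it stops at a state of rank exactly $\rho(x)$ with probability at most $1/2$.*

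*Proof.* Put $S_0=\mathcal S$. Given a nonempty $S_i$ and distinct $x,y\in S_i$, let $Q(x,y)$ be the probability that $y$ is the first state of $S_i\setminus\{x\}$ visited from $x$.

Order $S_i$ arbitrarily. Working from first to last, give each $x$ one of two colours, so that at most half of its $Q$-weight on earlier states falls on its own colour. Give each state a second colour in the same way, using the reverse order. Some pair of colours is shared by a set $F_i$ of at least $|S_i|/4$ states, and $Q(x,F_i)\le1/2$ for all $x\in F_i$.

Assign rank $i$ to $F_i$, and put $S_{i+1}=S_i\setminus F_i$. If $S_i$ is nonempty then $(3/4)^in\ge1$, so $i\le k-1$. ∎

A *low loop* of a walk is an interval $[a,b]$ with $a<b$ and $x_a=x_b$, whose interior states all have rank below $\rho(x_a)$. It *erases* positions $a+1,\dots,b$. Let $\|\omega\|$ be the number of positions that no low loop erases. We use two facts.

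* A position erased within a contiguous subwalk is also erased in the whole walk.
* Suppose that the maximal sequence of consecutive low loops starting at position $0$ ends at position $a\ge0$. Let $\omega'$ be the possibly empty part of $\omega$ after $a$. Then
$$\|\omega\|=1+\|\omega'\|.\tag{9}$$
Indeed, no low loop starts at $a$. A low loop starting earlier starts at rank at most $\rho(x_a)$, so it cannot contain $a$ in its interior.

Put $\theta=1/(1-4\kappa)$ and $B_i=\{x:\rho(x)<i\}$.

**Lemma 2.** *Let $i\le k$ and $a,b\in B_i$. Summing over the walks from $a$ to $b$ inside $B_i$,*
$$\sum_\omega w(\omega)\,\theta^{\|\omega\|}\le2\sum_\omega w(\omega).$$

*Proof.* Fix a state $u$, and let $N_u$ count the unerased visits to $u$. For $i>\rho(u)$, let $\Lambda_i$ be a random walk from $u$ to $u$ inside $B_i$, drawn in proportion to its weight. It can be generated by running the chain from $u$ until it exits or leaves $B_i$, and then cutting at the last visit to $u$.

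Consider also a walk with prescribed endpoints and interior in $B_i$, drawn in proportion to weight. Given that it visits $u$, its stretch from the first to the last visit is distributed as $\Lambda_i$, because weights factorise at those two visits. We call this the *stretch property*.

Put $\phi=1+4^{-k}/2$. Define $m_i=\mathbb E\,\phi^{N_u(\Lambda_i)}$ for $i>\rho(u)$, and $m_{\rho(u)}=\phi$. List the visits of $\Lambda_{i+1}$ to states of rank $i$, and let $J$ be the number of maximal runs of equal states in this list. By Lemma 1 and the Markov property, applied to the chain before it is cut, $\Pr(J>j)\le2^{-j}$. We claim that, whenever $m_i<2$,
$$m_{i+1}\le\mathbb E\,m_i^{J+1}\le\frac{m_i^2}{2-m_i}.\tag{10}$$
The second inequality follows from the tail bound on $J$. For the first there are two cases.

If $i=\rho(u)$, every visit in a run except the first is erased. So $N_u\le J$.

If $i>\rho(u)$, the listed visits cut the walk into pieces with interiors in $B_i$. Given the list, these pieces are independent and drawn in proportion to weight. Pieces between equal states of the list are low loops, so their visits to $u$ are erased. There are $J+1$ other pieces. By the stretch property, each contributes a factor of at most $m_i$. This proves Equation 10.

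For $0\le x\le1/5$ we have $(1+x)^2/(1-x)\le1+4x$. Applying Equation 10 at most $k$ times therefore gives $m_i\le3/2$ for all $i\le k$.

Now draw a walk from $a$ to $b$ inside $B_i$ in proportion to weight; if the total weight is zero there is nothing to prove. The stretch property gives $\mathbb E\,\phi^{N_u}\le3/2$ for every $u$. Also $\theta^n\le1/(1-4\kappa n)\le1+8\kappa n=\phi$. Since $\|\omega\|=\sum_uN_u$, Hölder's inequality gives
$$\mathbb E\,\theta^{\|\omega\|}\le\prod_u\big(\mathbb E\,\phi^{N_u}\big)^{1/n}\le3/2.\qquad∎$$

## C Stacks

A walk *hits* $z$ at a position if it is at $z$ there and all its earlier states have rank below $\rho(z)$. Let $g_z(x)$ be the probability that the chain from $x$ hits $z$. Then:

* $g_z(z)=1$;
* $g_z(x)=0$ if $x\ne z$ and $\rho(x)\ge\rho(z)$;
* $g_z(x)=P_xg_z$ if $\rho(x)<\rho(z)$.

Put $q_s=1-P_sg_s\ge1-\gamma$. The low loops at $s$ have total weight $1-q_s$, so the finite sequences of such loops have total weight $1/q_s$.

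A *stack* is a sequence $Z=(z_1,\dots,z_d)$ of states with strictly decreasing ranks. Hence $d\le k$. Write $Z_i=(z_1,\dots,z_{i-1})$. A pair $(Z,s)$ is *active* if appending $s$ gives a stack $Zs$. For $j\notin Z$, let $Z|j$ be the prefix of $Z$ whose ranks exceed $\rho(j)$. The pair $(Z|j,j)$ is active, and a walk from $j$ can hit no member of $Z$ outside this prefix.

For an active pair, let $A(Z,s)$ be the outcome of running the chain from $s$ until it first hits a member of $Z$. It has mass at most $\gamma$. Let $\ell_i(Z,s)$ be its leaks. Splitting a walk that hits $z_i$ at its first hit on $Z$ gives
$$A(Z,s)\,g_{z_i}=g_{z_i}(s).\tag{11}$$

We now define the potential that will bound the planner's error. For any stack $Z$ and state $s$, let $\Omega(Z,s)$ be the set of walks from $s$ that hit no member of $Z$. Let $\Omega_i(Z,s)$ be the subset of those walks that stay inside $B_{\rho(z_i)}$. Let $\xi_i(\omega)$ be the probability that the step after $\omega$ either exits, or reaches a state other than $z_i$ of rank at least $\rho(z_i)$. Define
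$$\Phi(Z,s)=\sum_{\omega\in\Omega(Z,s)}w(\omega)\theta^{\|\omega\|},\qquad K_i(Z,s)=\sum_{\omega\in\Omega_i(Z,s)}w(\omega)\theta^{\|\omega\|}\xi_i(\omega),$$
and, by recursion on the length of $Z$,
$$\Psi(Z,s)=\Phi(Z,s)+\kappa\sum_{i=1}^dK_i(Z,s)\,\Psi(Z_i,z_i).\tag{12}$$
The walks from $s$ have total weight $H$, so Lemma 2 bounds $\Phi$ and $K_i$ by $2H$. If $j\in Z$ then $\Psi(Z,j)=0$. Otherwise $\Psi(Z,j)=\Psi(Z|j,j)$.

**Lemma 3.** *For every active pair $(Z,s)$:*

1. $\Psi(Z,s)\ge1$ *and* $\Psi(\emptyset,s)\le2H$;
2. $\sum_i\ell_i(Z,s)\Psi(Z_i,z_i)\le\Psi(Z,s)/\kappa$;
3. $q_s^{-1}\sum_jP_{sj}\Psi(Zs,j)\le(1-2\kappa)\Psi(Z,s)$.

*Proof.* The one-state walk gives $\Phi(Z,s)\ge1$, and $\Psi(\emptyset,s)=\Phi(\emptyset,s)$. This proves part 1.

The chain fails to stop in $\{z_i,\dots,z_d\}$ exactly when it follows a walk in $\Omega_i(Z,s)$ and then takes a step counted by $\xi_i$. Replacing $\theta$ by $1$ in $K_i$ therefore gives $\ell_i$. Hence $\ell_i\le K_i$, and part 2 follows from Equation 12.

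For part 3, a walk in $\Omega(Z,s)$ consists of a sequence of low loops at $s$, followed either by nothing or by a step to some $j$ and a walk in $\Omega(Zs,j)$. This decomposition is a bijection, and it restricts to $\Omega_i$ for $i\le d$. By Equation 9,
$$\Phi(Z,s)\ge\frac\theta{q_s}\sum_jP_{sj}\Phi(Zs,j),\qquad K_i(Z,s)\ge\frac\theta{q_s}\sum_jP_{sj}K_i(Zs,j)\quad(i\le d).$$
The stack $Zs$ has one further member, $z_{d+1}=s$. The set $\Omega_{d+1}(Zs,j)$ contains all walks from $j$ inside $B_{\rho(s)}$. Grouping them by last state and applying Lemma 2 gives $K_{d+1}(Zs,j)\le2(1-g_s(j))$. Hence $\sum_jP_{sj}K_{d+1}(Zs,j)\le2q_s$.

Substituting these bounds into Equation 12 for the pairs $(Zs,j)$ gives
$$q_s^{-1}\sum_jP_{sj}\Psi(Zs,j)\le(\theta^{-1}+2\kappa)\Psi(Z,s)=(1-2\kappa)\Psi(Z,s).\qquad∎$$

## D Rounding by Continuation

Fix a stack $Z$. Consider a triple $(\mu,c,\alpha)$ in which $\mu\ge0$ is a row vector, $c>0$, and $\alpha\ge0$ is supported on $Z$ with mass at most $c$. Its leaks and *excesses* are
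$$L_i=c-\sum_{l\ge i}\alpha(z_l),\qquad E_i=(\mu-\alpha)g_{z_i}.$$
The triple is *$N$-tight* for $Z$ if $0\le E_i\le N\delta L_i$ for all $i$. Sums of $N$-tight triples are $N$-tight. By Equation 11, $(e_s,1,A(Z,s))$ is $0$-tight for every active pair.

**Lemma 4.** *Let $(\mu,c,\alpha)$ be $N$-tight for $Z$, with all leaks at least $(1-\gamma)c$. For each $i$, let $(e_{z_i},1,\nu_i)$ be $N$-tight for $Z_i$. Then there are $\lambda_i\ge0$ such that*
$$\hat\alpha=\alpha+\sum_i\lambda_i(\nu_i-e_{z_i})$$
*has the following properties. The vector $\hat\alpha/c$ is aligned with $Z$. The triple $(\mu,c,\hat\alpha)$ is $(N+1)$-tight. Its leaks satisfy $\hat L_i\ge L_i$ and $\lambda_i\le\delta\hat L_i$.*

*Proof.* Adding $\lambda_i(\nu_i-e_{z_i})$ has three effects.

* For $l>i$, it leaves $L_l$ and $E_l$ unchanged.
* It increases both $L_i$ and $E_i$ by $\lambda_i$.
* For $l<i$, it increases $L_l$ and $E_l$ by $\lambda_i$ times the corresponding leak and excess of $(e_{z_i},1,\nu_i)$. This preserves $0\le E_l\le N\delta L_l$.

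Process $i=d,\dots,1$. Choose the least $\lambda_i\ge0$ that puts $L_i$ in $c\Gamma$. By the spacing of the grid, $\lambda_i\le\delta\hat L_i$. Thus $E_i\le(N+1)\delta\hat L_i$ after this step, and later steps change neither quantity.

It remains to check nonnegativity. Put $\hat L_{d+1}=c$. Before step $i$, the entry at $z_i$ has only increased, so the current $L_i$ is at most $\hat L_{i+1}$. Since $\hat L_{i+1}\in c\Gamma$, we get $\hat L_i\le\hat L_{i+1}$. Hence $\hat\alpha(z_i)=\hat L_{i+1}-\hat L_i\ge0$. ∎

## E Proof of Theorem 1

We select particular compositions from those that the algorithm maximises over, and bound their error.

**Choosing the outcomes.** Put $N_t=nt+1$. For each $t\le T$ and each active pair, we construct $\alpha_t(Z,s)$ aligned with $Z$, such that $(e_s,1,\alpha_t(Z,s))$ is $N_t$-tight.

We extend the notation to other pairs by setting $\alpha_t(Z,j)=e_j$ for $j\in Z$, and $\alpha_t(Z,j)=\alpha_t(Z|j,j)$ for $j\notin Z$. These outcomes lie in $\mathcal O$ and also give $N_t$-tight triples for $Z$. In the first case all excesses vanish. In the second, the excesses vanish at members of $Z$ outside $Z|j$.

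For $t=0$, apply Lemma 4 to $(e_s,1,A(Z,s))$ with $\nu_i=A(Z_i,z_i)$.

For the step from $t$ to $t+1$, work with the stack $Zs$, writing $z_{d+1}=s$ and $Z_{d+1}=Z$. Put $\nu_i=\alpha_t(Z_i,z_i)$ for $i\le d+1$. For each $j$ with $P_{sj}>0$, in increasing order, add the triple
$$\big(P_{sj}e_j,\ P_{sj}/\gamma,\ P_{sj}\alpha_t(Zs,j)\big)$$
to a running total, and apply Lemma 4 to the total. The added triple is $N_t$-tight and has leaks at least $(1-\gamma)P_{sj}/\gamma$, so the lemma applies each time. The vectors $\nu_i-e_{z_i}$ are triangular, hence independent. Each of these steps is therefore an admissible choice in Equations 4 and 5.

We finish with an $N_{t+1}$-tight triple $(P_s,1,\alpha')$, in which $\alpha'$ is aligned with $Zs$ and
$$\alpha'=\sum_jP_{sj}\alpha_t(Zs,j)+\sum_{i\le d+1}\lambda_i(\nu_i-e_{z_i}).\tag{13}$$
Here $\lambda_i$ is the total weight from at most $n$ roundings. Leaks never decrease during the process, so $\lambda_i\le n\delta L'_i$, where the $L'_i$ are the leaks of $\alpha'$.

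Put $q=L'_{d+1}=1-\alpha'(s)\in\Gamma$, and define
$$\alpha_{t+1}(Z,s)=\big(\alpha'-(1-q)e_s\big)/q.$$
Its leaks are $L_i=L'_i/q$. They lie in $\Gamma$, because the grid is geometric and $L'_i\le q\le1$. For $i\le d$ we have $g_{z_i}(s)=P_sg_{z_i}$, so its excesses are those of $(P_s,1,\alpha')$ divided by $q$. This gives the required tightness. Finally, the last excess of $(P_s,1,\alpha')$ is $(P_s-\alpha')g_s=q-q_s$, so $q\ge q_s$.

**The error recursion.** Define
$$\Delta_t(Z,s)=\big(e_s-\alpha_t(Z,s)\big)V^*-U_t\big(s,\alpha_t(Z,s)\big).$$
This is nonnegative by Equation 8, and zero when $s\in Z$. Our choices are admissible in Equations 4–6, so
$$q\,U_{t+1}\big(s,\alpha_{t+1}(Z,s)\big)\ge R_s+\sum_jP_{sj}U_t\big(j,\alpha_t(Zs,j)\big)+\sum_{i\le d+1}\lambda_iU_t(z_i,\nu_i).$$
Equation 13 gives the matching identity
$$q\big(e_s-\alpha_{t+1}(Z,s)\big)=(e_s-P_s)+\sum_jP_{sj}\big(e_j-\alpha_t(Zs,j)\big)+\sum_{i\le d+1}\lambda_i(e_{z_i}-\nu_i).$$
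Multiply the identity by $V^*$, use $(e_s-P_s)V^*=R_s$, and subtract the inequality. With $q\ge q_s$ and $\lambda_i\le n\delta L'_i$, this gives
$$\Delta_{t+1}(Z,s)\le\frac1{q_s}\sum_jP_{sj}\Delta_t(Zs,j)+n\delta\Big(\Delta_t(Z,s)+\sum_{i\le d}L_i\Delta_t(Z_i,z_i)\Big).\tag{14}$$

**The cost of rounding.** Write $\Psi_i=\Psi(Z_i,z_i)$, and let $E_i$ be the excesses of $(e_s,1,\alpha_{t+1}(Z,s))$. We claim that
$$\alpha_{t+1}(Z,s)=A(Z,s)+\sum_{l\le d}E_l\big(A(Z_l,z_l)-e_{z_l}\big).$$
Both sides are supported on $Z$. By Equation 11, both have product $g_{z_i}(s)-E_i$ with $g_{z_i}$. The matrix $(g_{z_i}(z_l))$ is triangular with unit diagonal, so the two sides agree. Taking leaks,
$$L_i=\ell_i(Z,s)+E_i+\sum_{l>i}E_l\,\ell_i(Z_l,z_l).$$
Multiply by $\Psi_i$, sum over $i$, and apply part 2 of Lemma 3 to $(Z,s)$ and to each $(Z_l,z_l)$:
$$\sum_iL_i\Psi_i\le\frac{\Psi(Z,s)}\kappa+\Big(1+\frac1\kappa\Big)\sum_lE_l\Psi_l.$$
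Now $E_l\le N_T\delta L_l$, and Equation 7 gives $(1+1/\kappa)N_T\delta\le4nT\delta/\kappa=1/2$. Hence
$$\sum_iL_i\Psi_i\le2\Psi(Z,s)/\kappa.\tag{15}$$

**Convergence.** Suppose that $\Delta_t\le C\Psi$ on active pairs. The same bound then holds on all pairs. Equations 14 and 15 and part 3 of Lemma 3 give
$$\Delta_{t+1}(Z,s)\le C\big(1-2\kappa+n\delta(1+2/\kappa)\big)\Psi(Z,s)\le(1-\kappa)\,C\,\Psi(Z,s).$$
The last step uses $n\delta=\kappa/(8T)\le\kappa^2/8$.

Initially, $\Delta_0\le2H\le2H\Psi$ on active pairs. Since $\alpha_T(\emptyset,s)=0$, we conclude that
$$V^*(s)-U_T(s,0)\le2H(1-\kappa)^T\,\Psi(\emptyset,s)\le4H^2e^{-\kappa T}\le\varepsilon.$$

**Size.** Since $\log_{4/3}4<5$, we have $1/\kappa\le64n^6$, which gives the bound on $T$. Also $|\Gamma|\le1+2\delta^{-1}\ln H$, which is polynomial in $n$ and $\log(2H/\varepsilon)$. Equation 3 then bounds the number of models. Each iteration examines $|\mathcal A|(n|\mathcal O|)^{O(k)}$ candidates, and each candidate requires one linear system in at most $k$ unknowns. This gives the operation count. ∎

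## F Proof of Theorem 2

The states are the vectors in $\{0,1\}^D$. There is one action, with reward $1$. From $x$, it flips bit $h$ with discounted probability $M^{-h}$, for each $h=1,\dots,D$. It exits with probability $M^{-(D+1)}$, and otherwise stays at $x$. Thus $V^*\equiv H=M^{D+1}$.

Write $s^h$ for $s$ with bit $h$ flipped. The primitive inequality at $s$ is
$$\frac{V(s)}H+\sum_{h=1}^DM^{-h}\big(V(s)-V(s^h)\big)\ge1.\tag{16}$$

For $x\ne y$, let $d(x,y)=M^h$, where $h$ is the highest bit on which they differ, and let $d(x,x)=0$. This is an ultrametric. Put $b_t=4(1-1/M)^t$, and define the decreasing family of sets
$$\mathcal V_t=\big\{V:\ 4tM^D\le V\le H,\quad|V(x)-V(y)|\le b_t\,d(x,y)\text{ for all }x,y\big\}.$$
We claim that, for $t<M/8$, every inequality held after $t$ iterations is true throughout $\mathcal V_t$. This proves the theorem, because $\mathcal V_t$ contains the constant function $4tM^D<H/2$.

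The claim holds at $t=0$. Assume it for $t$, and consider an inequality added in iteration $t+1$ using the primitive inequality at $s$. Let $Y$ consist of $s$ and the at most $w$ states that the new inequality mentions. Given $V\in\mathcal V_{t+1}$, define
$$V'(x)=\max_{y\in Y}\big(V(y)-b_t\,d(x,y)\big).$$
Then $V'$ agrees with $V$ on $Y$, and is $b_t$-Lipschitz. It lies between $4tM^D$ and $H$, because $b_td\le4M^D$. So $V'\in\mathcal V_t$, and $V'$ satisfies all the earlier inequalities.

We next show that $V'$ satisfies Equation 16. Call $h$ *free* if no $y\in Y$ has $d(s,y)=M^h$. At least $D-w$ values of $h$ are free. Let $h$ be free and let $y\in Y$.

* If $d(s,y)\le M^{h-1}$, then $d(s^h,y)=M^h$. Hence
$$V(y)-b_td(s^h,y)\le V(s)+b_tM^{h-1}-b_tM^h=V(s)-b_{t+1}M^h.$$
* If $d(s,y)\ge M^{h+1}$, then $d(s^h,y)=d(s,y)$. Hence
$$V(y)-b_td(s^h,y)\le V(s)-(b_t-b_{t+1})\,d(s,y)\le V(s)-b_tM^h.$$

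Thus $V'(s)-V'(s^h)\ge b_{t+1}M^h$ for every free $h$. For every other $h$, the Lipschitz bound gives $V'(s)-V'(s^h)\ge-b_tM^h$. The left side of Equation 16 at $V'$ is therefore at least
$$b_t\big((D-w)(1-1/M)-w\big)\ge b_t(1-D/M)\ge b_t/2\ge1.$$
Here we used $D-2w\ge1$, $M\ge2D$, and $b_t\ge4(1-t/M)\ge2$.

So $V'$ satisfies all the premises of the new inequality, and hence the inequality itself. That inequality mentions only states in $Y$, where $V'=V$. It therefore holds for $V$, which completes the induction. ∎
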